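# NON-QUASI-NEWTON UPDATES FOR SINGULAR MINIMIZERS OF NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable metric method is given that converges linearly at a large class of singular minimizers, with no convexity assumption. It combines a relaxed and rescaled non-quasi-Newton update with a quartic term in the line search. Suppose that the iterates converge to a local minimizer near which the objective function is $C^4$ and satisfies the Łojasiewicz inequality with exponent $3/4$. We prove that the convergence is R-linear. The inequality holds at every isolated minimizer with fourth order growth. The exponent $3/4$ is the largest for which a linear rate, uniform in the starting point, can be guaranteed by any method whose steps stay inside the initial level set. For a $C^1$ function with a bounded level set, the iterates have a stationary accumulation point. Under mild conditions on the curvature estimates, convergence to a nonsingular minimizer of a $C^4$ function is Q-superlinear.

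## 1. Introduction

We consider the problem

$$\min_{x\in R^n}\ f(x). \tag{1.1}$$

Write $g_k=\nabla f(x_k)$. A variable metric method takes the steps

$$s_k=x_{k+1}-x_k=-\alpha_kB_k^{-1}g_k, \tag{1.2}$$

where $\alpha_k>0$ and $B_k$ is positive definite. Quasi-Newton methods, such as BFGS, require $B_{k+1}s_k=y_k$, where $y_k=g_{k+1}-g_k$. Yuan and Byrd (1995) replace this equation by $s_k^TB_{k+1}s_k=\rho_k$, where $\rho_k$ estimates the curvature along the step. The simplest formula of this kind, which goes back to Biggs (1971) and Yuan (1991), is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\rho_k\frac{y_ky_k^T}{(s_k^Ty_k)^2}. \tag{1.3}$$

Such updates are intended for functions that are poorly approximated by quadratics. Near a minimizer with a singular Hessian, this difficulty persists however close the iterates come. In the experiments of Yuan and Byrd the largest gain occurs on the extended Powell singular function, where the number of iterations falls from 102 to 54. Their global theory, however, assumes convexity and gives no rate. Convexity is a serious restriction here, even locally. For example,

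$$f(u,v)=(v-u^2)^2+u^4 \tag{1.4}$$

is not convex in any neighbourhood of its minimizer.

The degeneracy of a local minimizer with value $f_*$ is commonly measured by the exponent $\theta$ in the Łojasiewicz inequality

$$\|\nabla f(x)\|\ge\mu\,(f(x)-f_*)^{\theta},\qquad \mu>0. \tag{1.5}$$

A nonsingular minimizer has $\theta=1/2$, and (1.4) has $\theta=3/4$. For descent methods with uniformly bounded and uniformly positive definite metrics, the standard theory gives linear convergence if $\theta=1/2$, and an error $O(k^{-1/(2\theta-1)})$ if $\theta>1/2$ (Frankel, Garrigos and Peypouquet, 2015). Newton's method with cubic regularization is linearly convergent up to $\theta=2/3$ (Zhou, Wang and Liang, 2018). Regularized third order steps reduce $f$ by a multiple of $\|g_{k+1}\|^{4/3}$ (Birgin et al., 2017). They therefore reach $\theta=3/4$, but they need the tensor of third derivatives or an approximation to it.

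Results for methods that use only first derivatives are more special. Decker and Kelley (1985) prove linear convergence of Broyden's method at certain singular roots, from suitable initial data. Jin, Ren, Ho and Mokhtari (2022) prove it for the BFGS method on $\|Ax-b\|^q$, starting from the exact Hessian. The complexity bounds of Ding, Jin, Yang and Zhou (2026) need convexity, and without convexity the BFGS method can fail (Dai, 2002). Zhang, Fattahi and Zhang (2023) obtain a linear rate for overparameterized matrix factorization with a preconditioner designed for that problem.

The closest general result is that of Davis, Drusvyatskiy and Jiang (2024). They assume fourth order growth and constant rank of the Hessian on the solution set. Alternating short gradient steps with Polyak steps, which use $f_*$, they reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations.

In this paper we show that a variable metric method reaches the threshold $\theta=3/4$. The method needs $O(n^2)$ operations and one line search per iteration. It uses neither $f_*$ nor any other constant of the problem. Near a local minimizer of a $C^4$ function satisfying (1.5) with $\theta=3/4$, it reaches accuracy $\epsilon$ in $O(n^4\log(1/\epsilon))$ iterations. This covers the growth and rank conditions just mentioned. At an isolated minimizer with fourth order growth the bound is $O(n\log(1/\epsilon))$.

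The update is derived in the next section. In Section 3 we bound the number of iterations in terms of a moving reference metric, and deduce global convergence. In Section 4 we construct such a metric near a singular minimizer and prove the main theorem. Section 5 treats superlinear convergence and the sharpness of the exponent.

## 2. A Relaxed Update Formula

We fix parameters

$$0<c_1<c_2<1,\quad c_1<\tfrac12,\quad 0<\lambda<1,\quad 0<\omega_1<1<\omega_2 .$$

The norm $\|\cdot\|$ is Euclidean, $\|v\|_W=\sqrt{v^TWv}$, and $A\preceq B$ means that $B-A$ is positive semi-definite. In Sections 2 and 3, $C$ denotes positive constants that depend only on the five parameters.

The line search is applied to $f(x_k+s)+\|s\|^4$. Any other positive weight on the quartic term amounts to a scaling of $f$. Let

$$p_k=4\|s_k\|^2s_k,\qquad z_k=y_k+p_k . \tag{2.1}$$

The strong Wolfe conditions for this function are

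$$f(x_{k+1})+\|s_k\|^4\le f(x_k)+c_1s_k^Tg_k, \tag{2.2}$$

$$|s_k^T(g_{k+1}+p_k)|\le c_2|s_k^Tg_k| . \tag{2.3}$$

They can be satisfied whenever $f$ is $C^1$ and bounded below. Adding a multiple of $s_k$ to $y_k$ is a device of Li and Fukushima (2001). We use the notations

$$\delta_k=s_k^Tz_k,\qquad b_k=s_k^TB_ks_k,\qquad \gamma_k=g_k^TB_k^{-1}g_k .$$

Because $|s_k^Tg_k|=\sqrt{b_k\gamma_k}$, condition (2.3) gives

$$\delta_k=t_k\sqrt{b_k\gamma_k},\qquad |t_k-1|\le c_2 . \tag{2.4}$$

Let $\rho_k$ be any curvature estimate such that

$$\omega_1\delta_k\le\rho_k\le\omega_2\delta_k . \tag{2.5}$$

One choice is $\rho_k=\delta_k$. Another is the cubic interpolation value used by Yuan and Byrd,

$$4s_k^Tg_{k+1}+2s_k^Tg_k-6(f(x_{k+1})-f(x_k)), \tag{2.6}$$

truncated to the interval (2.5). We truncate once more, now relative to the curvature of the current model:

$$q_k=\min\{\omega_2,\max\{\omega_1,\rho_k/b_k\}\}. \tag{2.7}$$

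Taking the fraction $\lambda$ of the corresponding correction (1.3) gives

$$\hat B_k=B_k+\lambda\left(q_kb_k\frac{z_kz_k^T}{\delta_k^2}-\frac{B_ks_ks_k^TB_k}{b_k}\right). \tag{2.8}$$

Define the unit vector $u=B_k^{1/2}s_k/\sqrt{b_k}$, and define $v$ by $u+v=\sqrt{b_k}\,B_k^{-1/2}z_k/\delta_k$. Then $u^Tv=0$ and

$$B_k^{-1/2}\hat B_kB_k^{-1/2}=I-\lambda uu^T+\lambda q_k(u+v)(u+v)^T . \tag{2.9}$$

Hence $\hat B_k\succeq(1-\lambda)B_k$. With $\nu_k=\|v\|^2=b_kz_k^TB_k^{-1}z_k/\delta_k^2-1$, we have

$$R_k:=\frac{\det\hat B_k}{\det B_k}=1-\lambda+\lambda q_k+\lambda(1-\lambda)q_k\nu_k . \tag{2.10}$$

We measure the disagreement between the model and the step by

$$D_k=\lambda(1/q_k-1)+\log R_k,\qquad h_k=\min\{D_k,1\}. \tag{2.11}$$

Concavity of the logarithm gives $D_k\ge\lambda(1/q_k-1+\log q_k)\ge0$. As a function of $(q_k,\nu_k)\in[\omega_1,\omega_2]\times[0,\infty)$, the number $D_k$ is continuous, vanishes only at $(1,0)$, and tends to infinity with $\nu_k$. Therefore

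$$(q_k,\nu_k)\to(1,0)\quad\text{as}\quad h_k\to0 . \tag{2.12}$$

Our update formula is

$$B_{k+1}=e^{-h_k/(2n)}\left[\hat B_k+\frac{4}{(1-c_2)^2}\,\frac{p_kp_k^T}{\gamma_k}\right]. \tag{2.13}$$

Rescaling the whole matrix is an idea of Oren and Luenberger (1974). Here its purpose is to remove curvature that has become too large in directions which the steps do not explore.

**Algorithm 2.1.**

Step 1. Choose $x_1$ and a symmetric positive definite $B_1$, and set $k=1$.

Step 2. If $g_k=0$, stop.

Step 3. Find a step (1.2) satisfying (2.2)–(2.3), taking $\alpha_k=1$ if this value is acceptable.

Step 4. Choose $\rho_k$ satisfying (2.5), and compute $B_{k+1}$ by (2.13).

Step 5. Increase $k$ by one and return to Step 2.

The inverse of $B_k$ can be updated in $O(n^2)$ operations. In statements about limits we assume that the algorithm does not stop. Let $\ell_k=\log(\det B_{k+1}/\det B_k)$ and $c_3=(1+c_2)/2$.

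**Lemma 2.2.** *There are constants $C_0>1$ and $c_0>0$, depending only on the parameters, such that the following hold.*

(i) *$\gamma_{k+1}\le C_0\gamma_k$ and $\ell_k\ge-C_0$.*

(ii) *If $q_k=\omega_2$, then $\ell_k\ge c_0$.*

(iii) *For every $\xi>0$ there is $\bar h\in(0,1]$, depending only on $\xi$ and the parameters, such that $h_k<\bar h$ implies $\ell_k\ge-\xi$ and $\gamma_{k+1}\le c_3\gamma_k$.*

*Proof.* From (2.13), $\ell_k\ge\log R_k-h_k/2$. This is at least $\log(1-\lambda)-1/2$, and it tends to zero with $h_k$ by (2.12). It is also at least

$$\log R_k-\tfrac12D_k=\tfrac12\log R_k+\tfrac12\lambda(1-1/q_k),$$

which proves (ii).

Since $g_{k+1}=g_k+z_k-p_k$, formula (2.13) gives

$$\sqrt{\gamma_{k+1}}\le e^{h_k/4}\left[\|g_k+z_k\|_{\hat B_k^{-1}}+\tfrac12(1-c_2)\sqrt{\gamma_k}\right]. \tag{2.14}$$

By (2.4), $B_k^{-1/2}(g_k+z_k)=\sqrt{\gamma_k}\,[-u+t_k(u+v)]$. The matrix (2.9) dominates both $(1-\lambda)I$ and $\lambda\omega_1(u+v)(u+v)^T$. Thus

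$$\|g_k+z_k\|_{\hat B_k^{-1}}\le\sqrt{\gamma_k}\left[(1-\lambda)^{-1/2}+2(\lambda\omega_1)^{-1/2}\right],$$

which completes (i). As $h_k\to0$, the matrix (2.9) tends to $I$ and $v\to0$. The right hand side of (2.14) is then at most $(c_3+o(1))\sqrt{\gamma_k}$, and (iii) follows because $c_3^2<c_3$. □

## 3. Global Convergence Analyses

We compare $B_k$ with reference matrices $M_k$, which the algorithm does not know. The comparison of trace and determinant follows Powell (1976). The gain of volume from dilations along gradient differences is related to the $r$-algorithm of Shor (1985). No bound on $\|y_k\|^2/s_k^Ty_k$ is needed, and this allows us to dispense with convexity.

**Lemma 3.1.** *Assume that $g_1,\dots,g_{m+1}$ are nonzero. Let $M_1,\dots,M_{m+1}$ be positive definite, and write $|v|_k=\|v\|_{M_k^{-1}}$. Assume that $\kappa^{-1}M_1\preceq B_1\preceq\kappa M_1$, and that for $1\le k\le m$*

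$$e^{-\eta_k}M_k\preceq M_{k+1}\preceq e^{\eta_k}M_k, \tag{3.1}$$

$$\|s_k\|_{M_k}+|y_k|_k+|p_k|_k\le\epsilon_k|g_k|_k . \tag{3.2}$$

*Then $m\le C(nW+\Gamma)$, where*

$$W=\log(2n\kappa)+\sum_{k=1}^m(\eta_k+\epsilon_k^4),\qquad \Gamma=\max\left\{0,\log\frac{|g_1|_1}{|g_{m+1}|_{m+1}}\right\}. \tag{3.3}$$

*Proof.* Let $T_k=\mathrm{Tr}(M_k^{-1}B_k)$. Then $B_k\preceq T_kM_k$, so that

$$|g_k|_k^2\le T_k\gamma_k . \tag{3.4}$$

We have $B_ks_ks_k^TB_k/b_k=g_kg_k^T/\gamma_k$, and (2.4) gives $b_k/\delta_k^2\le C/\gamma_k$. It follows from (2.13) and (3.2) that

$$\mathrm{Tr}(M_k^{-1}B_{k+1})\le e^{-h_k/(2n)}\left[T_k+(C\epsilon_k^2-\lambda)|g_k|_k^2/\gamma_k\right].$$

Using $C\epsilon_k^2-\lambda\le C^2\epsilon_k^4/\lambda$, together with (3.4) and (3.1), we obtain

$$\log T_{k+1}\le\log T_k-\frac{h_k}{2n}+\eta_k+C\epsilon_k^4 . \tag{3.5}$$

Put $V_k=\max\{0,\log T_k\}$. Then $V_{k+1}\le V_k+\eta_k+C\epsilon_k^4$. If $T_k\ge2$, we may also subtract $h_k/(2n)$ on the right, since this number is less than $\log2$. As $V_1\le\log(n\kappa)$, summation gives

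$$V_{m+1}\le CW,\qquad \sum_{k\le m:\ T_k\ge2}h_k\le CnW . \tag{3.6}$$

From (3.1), (3.4) and (3.6) we also have

$$\sum_{k=1}^m\ell_k\le CnW,\qquad \log(\gamma_1/\gamma_{m+1})\le CW+2\Gamma . \tag{3.7}$$

Choose $\xi=c_0\log(1/c_3)/(2\log C_0)$, and take $\bar h$ from Lemma 2.2. We divide the iterations into three classes:

- $m_1$ iterations with $h_k<\bar h$;
- $m_2$ iterations with $h_k\ge\bar h$ and $q_k=\omega_2$;
- $m_3$ iterations with $h_k\ge\bar h$ and $q_k<\omega_2$.

By (3.6), at most $CnW$ iterations of the third class have $T_k\ge2$. For the other iterations of that class, $\gamma_k\ge|g_k|_k^2/2$ and $b_k\le2\epsilon_k^2|g_k|_k^2$. Hence

$$\omega_2>\frac{\rho_k}{b_k}\ge\omega_1(1-c_2)\sqrt{\gamma_k/b_k}\ge\frac{\omega_1(1-c_2)}{2\epsilon_k}.$$

So $\epsilon_k$ is bounded away from zero on these iterations, and there are at most $CW$ of them. Therefore $m_3\le CnW$.

Lemma 2.2 and (3.7) now give

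$$c_0m_2\le\xi m_1+CnW,\qquad m_1\log(1/c_3)\le m_2\log C_0+CnW+2\Gamma .$$

Substitute the first inequality into the second. By the choice of $\xi$, we obtain $m_1\le C(nW+\Gamma)$, and then the same bound for $m_2$. □

A constant reference matrix gives global convergence.

**Theorem 3.2.** *If $f$ is continuously differentiable and the set $\{x:f(x)\le f(x_1)\}$ is bounded, then Algorithm 2.1 gives $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (2.2), $\sum\|s_k\|^4<\infty$. Hence $s_k\to0$ and $p_k\to0$. Also $y_k\to0$, because $\nabla f$ is uniformly continuous on the level set. Suppose that $\|g_k\|$ is bounded away from zero. Then Lemma 3.1 applies with $M_k=I$, $\eta_k=0$, $\epsilon_k\to0$ and $\Gamma$ bounded. It gives $m=o(m)$, a contradiction. □

## 4. Convergence at Singular Minimizers

We make the following assumption.

**Assumption A.** *The function $f$ is $C^1$ and bounded below on $R^n$. On an open set $U$ it is $C^4$, its fourth derivative has norm at most $L$, it satisfies $f\ge f_*$, and (1.5) holds with some $\theta\in[3/4,1)$.*

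From now on $C$ may also depend on $L$, $\mu$ and $\theta$, but not on $n$. Let $\mathcal B(x,r)$ be the closed ball of radius $r$ about $x$. The reference matrices will be

$$M(x,\tau)=\nabla^2f(x)+K\sqrt\tau\,I,\qquad K=3+L/12 . \tag{4.1}$$

The lower bound $f\ge f_*$ controls the odd derivatives of $f$ by the even ones. This principle is familiar from the treatment of nonnegative functions by Fefferman and Phong (1978). Nesterov (2021) uses a related bound for convex functions. We need it in the following form.

**Lemma 4.1.** *Let $\tau>0$, $f(x)\le f_*+\tau$ and $\mathcal B(x,\tau^{1/4})\subset U$. Then $M=M(x,\tau)$ satisfies*

$$M\succeq\sqrt\tau\,I,\qquad \|\nabla f(x)\|_{M^{-1}}\le C\sqrt\tau , \tag{4.2}$$

*and for $\|w\|\le\tau^{1/4}$,*

$$\pm[\nabla^2f(x+w)-\nabla^2f(x)]\preceq C\tau^{-1/2}\|w\|_M\,M . \tag{4.3}$$

*Proof.* Let $g$, $G$ and $\mathcal T$ be the first three derivatives at $x$. Expanding the two inequalities $f(x\pm w)\ge f_*$, we find

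$$\left|g^Tw+\tfrac16\mathcal T[w,w,w]\right|\le(1+L/24)\tau+\tfrac12w^TGw,\qquad \|w\|\le\tau^{1/4}. \tag{4.4}$$

Taking $\|w\|=\tau^{1/4}$ gives $G\succeq-(K-1)\sqrt\tau I$, which is the first part of (4.2).

The ellipsoid $\|w\|_M\le\sqrt\tau$ therefore lies in the ball $\|w\|\le\tau^{1/4}$. On this ellipsoid the right hand side of (4.4) is at most $C\tau$. Applying the bound to both $w$ and $w/2$ shows that $|g^Tw|$ and $|\mathcal T[w,w,w]|$ are separately at most $C\tau$. This proves the second part of (4.2), and polarization gives

$$|\mathcal T[w,v,v]|\le C\tau^{-1/2}\|w\|_M\|v\|_M^2\quad\text{for all }v,w.$$

The remainder in the first order expansion of $v^T\nabla^2f(x+w)v$ is at most

$$\tfrac12L\|w\|^2\|v\|^2\le\tfrac12L\tau^{-1/2}\|w\|_M\|v\|_M^2 .$$

This proves (4.3). □

Under the same conditions, (4.2) and Bernoulli's inequality imply

$$M(x,\tau)\preceq M(x,\tau')\preceq(\tau'/\tau)^{K/2}M(x,\tau)\qquad\text{for }\tau'\ge\tau . \tag{4.5}$$

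Next we show that a step with a small reduction in $f$ is short in this metric.

**Lemma 4.2.** *Let $\tau>0$, $0<\sigma\le1$ and $\mathcal B(x,2\tau^{1/4})\subset U$. Assume that $f(x)$ and $f(x+s)$ are at most $f_*+\tau$, and that*

$$\max\{\|s\|^4,\ |f(x+s)-f(x)|,\ c_1|s^T\nabla f(x)|\}\le\sigma^4\tau . \tag{4.6}$$

*Then $M=M(x,\tau)$ and $M'=M(x+s,\tau)$ satisfy*

$$\|s\|_M+\|\nabla f(x+s)-\nabla f(x)\|_{M^{-1}}\le C\sigma\sqrt\tau, \tag{4.7}$$

$$M'\preceq(1+C\sigma)M,\qquad M\preceq(1+C\sigma)M' . \tag{4.8}$$

*Proof.* Let $a_2$ and $a_3$ be the coefficients of $t^2$ and $t^3$ in the Taylor expansion of $f(x+ts)$. At $t=1$, (4.6) gives $|a_2+a_3|\le C\sigma^4\tau$. At $t=2/\sigma$, the inequality $f(x+ts)\ge f_*$ gives $0\le C\tau+a_2t^2+a_3t^3$. Therefore $a_2(t^3-t^2)\le C\tau$. As $t\ge2$, it follows that $a_2\le C\sigma^3\tau$, and so

$$\|s\|_M^2=2a_2+K\sqrt\tau\|s\|^2\le C\sigma^2\tau .$$

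By (4.1)–(4.3), the Hessian lies between $-CM$ and $CM$ on the segment from $x$ to $x+s$. This proves (4.7).

Inequality (4.3) also gives the first part of (4.8), and hence $\|s\|_{M'}\le C\sigma\sqrt\tau$. The second part follows from (4.3) at the point $x+s$, with $w=-s$. □

When $\theta=3/4$, the upper bound on the gradient in (4.2) can be reversed. This is the reason for the linear rate.

**Lemma 4.3.** *If $\tau=f(x)-f_*>0$ and $\mathcal B(x,\tau^{1/4})\subset U$, then $M=M(x,\tau)$ satisfies*

$$\|\nabla f(x)\|_{M^{-1}}\ge C^{-1}\sqrt\tau\,\min\{1,\tau^{\theta-3/4}\}. \tag{4.9}$$

*Proof.* Write the left hand side as $\epsilon\sqrt\tau$, and let

$$P(w)=f(x+w)+\tfrac12K\sqrt\tau\|w\|^2 .$$

By (4.3) there is $r\in(0,1]$, depending only on $L$, such that $\nabla^2P\succeq M/2$ on the ellipsoid $\|w\|_M\le r\sqrt\tau$. On this set

$$P(w)-P(0)\ge-\epsilon\sqrt\tau\|w\|_M+\tfrac14\|w\|_M^2\ge-\epsilon^2\tau . \tag{4.10}$$

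We may assume that $\epsilon<r/4$ and $(1+8K)\epsilon^2\le1/2$, for otherwise (4.9) is immediate. By (4.10), the minimizer $w$ of $P$ on the ellipsoid has $\|w\|_M\le4\epsilon\sqrt\tau$. It is thus an interior point, and $\|w\|\le4\epsilon\tau^{1/4}$. Consequently

$$\|\nabla f(x+w)\|=K\sqrt\tau\|w\|\le4K\epsilon\tau^{3/4},\qquad f(x+w)-f_*\ge\tau-(1+8K)\epsilon^2\tau\ge\tau/2 .$$

Inequality (1.5) at $x+w$ now gives $4K\epsilon\tau^{3/4}\ge\mu(\tau/2)^\theta$. □

We can now state the main result. Let $\Delta_k=f(x_k)-f_*$.

**Theorem 4.4.** *Let Assumption A hold. Let $x_1,\dots,x_{m+1}$ be generated by Algorithm 2.1, with $\Delta_k>0$ and $\mathcal B(x_k,2\Delta_k^{1/4})\subset U$ for each $k$. Let*

$$\kappa^{-1}M(x_1,\Delta_1)\preceq B_1\preceq\kappa M(x_1,\Delta_1).$$

*Then*

$$m\le C\left[n\log(2n\kappa)+n^4\log\frac{\Delta_1}{\Delta_{m+1}}+nE\right], \tag{4.11}$$

*where $E=0$ if $\theta=3/4$, and $E=\Delta_{m+1}^{3-4\theta}$ if $\theta>3/4$.*

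*Suppose in addition that there are $x_*$ and $\mu_0\in(0,1]$ such that $f(x_*)=f_*$, $\mathcal B(x_*,2(\Delta_1/\mu_0)^{1/4})\subset U$, and $\Delta_k\ge\mu_0\|x_k-x_*\|^4$ for each $k$. Then $n^4$ can be replaced by $n$, with $C$ depending also on $\mu_0$.*

*Proof.* Put

$$M_k=M(x_k,\Delta_k),\qquad \sigma_k=(1-\Delta_{k+1}/\Delta_k)^{1/4},\qquad \Lambda=\log(\Delta_1/\Delta_{m+1}).$$

By (2.2), the step $s_k$ satisfies (4.6) with $\tau=\Delta_k$ and $\sigma=\sigma_k$. By (4.2), $|p_k|_k\le4\sigma_k^3\sqrt{\Delta_k}$. Lemmas 4.2 and 4.3 and relation (4.5) show that (3.1)–(3.2) hold with

$$\eta_k=C[\sigma_k+\log(\Delta_k/\Delta_{k+1})],\qquad \epsilon_k=C\sigma_k\max\{1,\Delta_k^{3/4-\theta}\}. \tag{4.12}$$

Since $1-t\le-\log t$, we have $\sum\sigma_k^4\le\Lambda$. If $\theta>3/4$, we also have

$$\sum_{k=1}^m\sigma_k^4\Delta_k^{3-4\theta}=\sum_{k=1}^m(\Delta_k-\Delta_{k+1})\Delta_k^{2-4\theta}\le\int_{\Delta_{m+1}}^\infty t^{2-4\theta}dt\le CE .$$

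In both cases $\sum\epsilon_k^4\le C(\Lambda+E)$. From (4.2) and (4.9), $\Gamma\le C(1+\Lambda+E)$. Lemma 3.1 gives

$$m\le Cn\left[\log(2n\kappa)+\Lambda+E+\sum_{k=1}^m\sigma_k\right]. \tag{4.13}$$

Now $t\le\frac12+8t^4$ for $t\ge0$. Applying this to $t=Cn\sigma_k$, and moving $m/2$ to the left, proves (4.11).

For the last assertion, let $\bar M_k=M(x_*,\Delta_k/\mu_0)$. Since $\nabla f(x_*)=0$, Lemma 4.2 applies with $x=x_*$, $s=x_k-x_*$, $\tau=\Delta_k/\mu_0$ and $\sigma=1$. Together with (4.5) it gives $C^{-1}M_k\preceq\bar M_k\preceq CM_k$.

We use $\bar M_k$ as the reference matrices. This changes $\kappa$ and $\epsilon_k$ by constant factors, and $\Gamma$ by at most a constant. By (4.5) we may now take $\eta_k=\frac12K\log(\Delta_k/\Delta_{k+1})$. Hence (4.13) holds without the sum of the $\sigma_k$. □

**Corollary 4.5.** *Let Assumption A hold, and let $x_*\in U$ satisfy $f(x_*)=f_*$.*

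(i) *If $\theta=3/4$ and $x_k\to x_*$, then $f(x_k)$ and $x_k$ converge R-linearly.*

(ii) *If $\theta>3/4$ and $x_k\to x_*$, then $f(x_k)-f_*=O(k^{-1/(4\theta-3)})$.*

(iii) *If $\theta=3/4$ and $B_1$ is fixed, there are $A>0$, $r\in(0,1)$ and a neighbourhood of $x_*$ such that, for every $x_1$ in it and every $k$,*

$$f(x_k)-f_*\le Ar^k . \tag{4.14}$$

*Unless a point with $f<f_*$ is found, the iterates converge to a local minimizer with value $f_*$.*

*Proof.* For (i) and (ii), apply Theorem 4.4 from a sufficiently late iteration. In (i), the bound $\|s_k\|\le\Delta_k^{1/4}$ passes the rate on to $x_k$.

For (iii), (4.2) shows that we may take $\kappa=O(\Delta_1^{-1/2})$ as $x_1\to x_*$. As long as the hypotheses of Theorem 4.4 hold, it gives $\Delta_k\le A'\sqrt{\Delta_1}\,r^k$, where $A'$ and $r<1$ do not depend on $x_1$. While the function values remain at least $f_*$, the sum of the step lengths is therefore $O(\Delta_1^{1/8})$. If $x_1$ is close enough to $x_*$, induction shows that all the required balls stay in a fixed compact subset of $U$. This gives (4.14) and the convergence of the iterates. If a value $f\le f_*$ is reached, (4.14) is trivial from then on. □

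The next lemma verifies (1.5) from a growth condition.

**Lemma 4.6.** *Let $f$ be $C^4$ near $x_*$, let $f_*=f(x_*)$, and let $S=\{x:f(x)=f_*\}$. Assume that near $x_*$*

$$f(x)-f_*\ge\mu_0\,\mathrm{dist}(x,S)^4,\qquad \mu_0>0, \tag{4.15}$$

*and that $\nabla^2f$ has constant rank on $S$ near $x_*$. Then (1.5) holds near $x_*$ with $\theta=3/4$ and $\mu=\mu_0^{1/4}$.*

*Proof.* Let $x$ be close to $x_*$, let $\Delta=f(x)-f_*$, and let $a$ be a nearest point of $S$. Then $a$ is a local minimizer. The nonzero eigenvalues of $G=\nabla^2f(a)$ are positive, and the rank condition bounds them away from zero.

Write $x-a=u+v$, with $u$ in the null space of $G$ and $v$ in its range. Minimality gives $\nabla^3f(a)[u,u,u]=0$. Put $N=\|u\|^4+\|v\|^2$ and

$$P=\tfrac12v^TGv+\tfrac12\nabla^3f(a)[u,u,v]+\tfrac1{24}\nabla^4f(a)[u,u,u,u].$$

Taylor's theorem gives, uniformly as $x\to x_*$,

$$\Delta=P+o(N),\qquad (u+2v)^T\nabla f(x)=4P+o(N).$$

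The first relation implies $\|v\|^2=O(\Delta+\|u\|^4)$, so (4.15) gives $N=O(\Delta)$. Hence $(u+2v)^T\nabla f(x)\ge2\Delta$ near $x_*$. The result follows because $\|u+2v\|\le2(\Delta/\mu_0)^{1/4}$. □

At an isolated minimizer the rank condition is automatic. Thus, if $x_k\to x_*$ and $f$ is $C^4$ with $f(x)-f_*\ge\mu_0\|x-x_*\|^4$ near $x_*$, then

$$f(x_k)-f_*=O\big(e^{-k/(Cn)}\big). \tag{4.16}$$

Here $C$ depends only on $L$, $\mu_0$ and the parameters, and the Hessian at $x_*$ may have any rank.

For example, let $f=\|F\|^2$, where $F$ is $C^4$ and $F(x_*)=0$. Suppose that $F''(x_*)[u,u]$ is outside the range of $F'(x_*)$ for every nonzero null vector $u$ of $F'(x_*)$. Then fourth order growth holds. Indeed, if $\|F(x_*+w_j)\|=o(\|w_j\|^2)$ with $w_j\to0$, any limit point of $w_j/\|w_j\|$ violates this condition. So (4.16) applies to such singular roots.

## 5. Superlinear Convergence and Sharpness

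The relaxation and rescaling do not destroy fast convergence at nonsingular minimizers. We assume that

$$\rho_k=\delta_k+O(\|s_k\|^3). \tag{5.1}$$

This is true for $\rho_k=\delta_k$. Near a nonsingular minimizer it is also true for the truncated value (2.6), because (2.6) differs from $s_k^Ty_k$ by

$$\int_0^1(6t-3)\,s_k^T\nabla^2f(x_k+ts_k)s_k\,dt=O(\|s_k\|^3).$$

**Theorem 5.1.** *Assume that the iterates of Algorithm 2.1 converge to a local minimizer $x_*$, that $f$ is $C^4$ near $x_*$, and that $G=\nabla^2f(x_*)$ is positive definite. If (5.1) holds, then $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.*

*Proof.* By Lemma 4.6 and Corollary 4.5, the numbers $e_k=\|x_k-x_*\|+\|x_{k+1}-x_*\|$ are summable. We use the function of Byrd and Nocedal (1989),

$$\psi_k=\mathrm{Tr}(G^{-1}B_k)-\log\det(G^{-1}B_k)\ge\tfrac12\mathrm{Tr}(G^{-1}B_k).$$

Let $\beta_k=b_k/\|s_k\|_G^2$, so that $\beta_k\le2\psi_k$. We have $z_k=Gs_k+O(e_k\|s_k\|)$, and both $\delta_k$ and $\rho_k$ equal $(1+O(e_k))\|s_k\|_G^2$. With the Cauchy–Schwarz inequality and (2.4), this gives

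$$\frac{\|B_ks_k\|_{G^{-1}}^2}{b_k}\ge\beta_k,\qquad \frac{b_k\|z_k\|_{G^{-1}}^2}{\delta_k^2}=(1+O(e_k))\beta_k,\qquad \frac{\|p_k\|_{G^{-1}}^2}{\gamma_k}=O(e_k\beta_k).$$

The scalar factor in (2.13) does not increase the trace, and it lowers the logarithm of the determinant by $h_k/2$. Hence

$$\psi_{k+1}\le\psi_k-\lambda(1-q_k)\beta_k-\log R_k+\tfrac12h_k+O(e_k\psi_k). \tag{5.2}$$

Definition (2.7) implies $(1-q_k)b_k/\rho_k\ge(1-q_k)/q_k$, whether $q_k$ is below or above one. Also $b_k/\rho_k=(1+O(e_k))\beta_k$. It follows from (5.2) and (2.11) that

$$\psi_{k+1}\le(1+O(e_k))\psi_k-\tfrac12D_k .$$

Therefore $\psi_k$ is bounded and $\sum D_k<\infty$. So $B_k$ and $B_k^{-1}$ are bounded, and (2.12) gives $q_k\to1$ and $\nu_k\to0$. In particular $\delta_k/b_k\to1$. With the vectors of (2.9),

$$b_k^{-1/2}B_k^{-1/2}(z_k-B_ks_k)=(\delta_k/b_k)(u+v)-u\to0 .$$

This yields $\|(B_k-G)s_k\|=o(\|s_k\|)$, the condition of Dennis and Moré (1977).

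For $d_k=-B_k^{-1}g_k$ we obtain

$$f(x_k+d_k)-f(x_k)=(\tfrac12+o(1))\,d_k^Tg_k,\qquad \nabla f(x_k+d_k)=o(\|d_k\|).$$

As $c_1<1/2$, the unit step eventually satisfies (2.2)–(2.3). Then $\|g_{k+1}\|=o(\|g_k\|)$, which proves the theorem. □

Finally, we show that (4.14) cannot be extended to any larger exponent. The obstruction applies to every method whose steps stay in the initial level set, whatever information about $f$ it uses.

**Theorem 5.2.** *Let $3/4<\theta<1$ and $a=1/(1-\theta)$. The function*

$$f(u,v)=(v-u^2)^2+|u|^a \tag{5.3}$$

*satisfies Assumption A near the origin, with $f_*=0$. Given $m\ge1$, let $x_1=(r,r^2)$, where $r=(6m)^{-4/(a-4)}$. Suppose that the segments $[x_k,x_{k+1}]$, $k\le m$, lie in $\{x:f(x)\le f(x_1)\}$, or that the points are generated by Algorithm 2.1. Then*

$$f(x_{m+1})\ge2^{-a}(6m)^{-4/(4\theta-3)} . \tag{5.4}$$

*Proof.* Since $a>4$, the function is $C^4$. Put $w=v-u^2$. Then $\partial_vf=2w$ and $|\partial_uf+2u\,\partial_vf|=a|u|^{a-1}$. Near the origin $f^\theta\le|w|+|u|^{a-1}$, so (1.5) holds.

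On the level set, $|w|\le r^{a/2}$. The sum of the values of $w$ at the ends of a step, minus twice its value at the midpoint, equals $-(u_{k+1}-u_k)^2/2$. If the segment lies in the level set, it follows that $|u_{k+1}-u_k|\le3r^{a/4}$. For Algorithm 2.1 the same bound follows from (2.2). Thus $u_{m+1}\ge r-3mr^{a/4}=r/2$, which gives (5.4). □

The starting points in this theorem tend to the minimizer as $m\to\infty$. Hence no estimate of the form (4.14) holds on any neighbourhood of it.

We close by noting the limits of these results. They concern Algorithm 2.1, and do not decide whether the BFGS method or the original updates of Yuan and Byrd converge linearly under Assumption A with $\theta=3/4$. The bounds count iterations, not the evaluations made within the line searches, and we report no numerical experiments. The value (2.6) is permitted in the update, but the proofs do not need it. The quartic term makes the method depend on the scaling of the variables, and it slows the method down on flatter functions such as $x^6$.
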